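# MINIMAX QUANTUM REGRET FOR MDPS WITH CONTINUOUS STATE AND ACTION SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the minimax regret of quantum online learning in average-reward Markov decision processes (MDPs) with state space $[0,1]^d$, $A$ actions and bias span at most $H$, when the learner makes one quantum query per time step. If rewards and transitions are $\alpha$-Hölder with constant $L$ and $0<\alpha\le1$, the minimax regret after $T\ge\mathrm{poly}(A,H,L)$ steps is
$$\tilde\Theta\Big((HLT)^{\frac{d}{d+\alpha}}(AH)^{\frac{\alpha}{2(d+\alpha)}}\Big).$$
For one-dimensional Lipschitz MDPs this is $H^{3/4}A^{1/4}\sqrt{LT}$, improving the earlier bound $\tilde O(H(L+A)\sqrt T)$. We also show that $d/(d+\alpha)$ is the optimal exponent of $T$ in the expected regret for every $\alpha>0$, so the regret falls polynomially below $\sqrt T$ when $\alpha>d$. For the action space $[0,1]^m$ and $\alpha\le1$, the optimal exponent is $(2d+m)/(2d+m+2\alpha)$. No mixing or span-contraction assumption is needed. The main tool is a quantum value iteration that solves the Bellman equation implicitly, without evaluating it on the full discretized state space.

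## 1 INTRODUCTION

**Markov decision processes.** An agent in state $x\in\mathcal X$ takes an action $a\in\mathcal A$, earns $r(x,a)$, and moves to a state drawn from $p(\cdot|x,a)$. We study continuous $\mathcal X$, with $r$ and $p$ Hölder smooth. The benchmark is the best long-run reward per step, $\rho^*$.

**Online algorithms.** A learner that does not know $r$ and $p$ is judged by its regret
$$\mathrm{Reg}(T)=T\rho^*-\sum_{t=1}^T r(x^{(t)},a^{(t)}).$$
For $\mathcal X=[0,1]$ and quantum access to the environment, the main theorem of [1] (Theorem 4) states the bound
$$\tilde O\big(H(L+A)T^{1/(1+\alpha)}+H\sqrt T\big).$$
That paper leaves three questions open: a lower bound, an extension to continuous actions, and whether another discretization gives smaller regret.

**Our contribution.** We answer all three questions.

- For $\alpha\le1$ and any $d$, we prove upper and lower bounds that match in $T$, $A$, $H$ and $L$ up to logarithms. For $d=1$ we gain a factor $(AH)^{\alpha/(2+2\alpha)}$ over [1], even after the grid size in [1] is optimized.
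- For every $\alpha>0$ we obtain expected regret $\tilde O(T^{d/(d+\alpha)})$ and show that the exponent is optimal. The bound of [1] stays at $\sqrt T$ for all $\alpha\ge1$.
- For $\mathcal A=[0,1]^m$ and $\alpha\le1$, we show that the optimal exponent is $D/(D+\alpha)$ with $D=d+m/2$. An action dimension thus costs half as much as a state dimension.

For $d\ge2$, Ref. [1] also announces the exponent $\max\{1/(1+d\alpha),1/2\}$. When $\alpha\le1$, our lower bound rules this out at one query per step. Our proofs use no result of [1].

**Related work.** The classical problem was studied in [2, 3]. Besides [1], the closest work is by Ambainis, Doriguello and Lim [4], whose query accounting we adopt. For $S$ states, they find an $\epsilon$-optimal policy with $\tilde O(HS\sqrt A/\epsilon)$ queries, provided the Bellman operator is a span contraction with constant parameters. Applied on a grid, this corresponds to regret $HA^{\alpha/(2d+2\alpha)}(LT)^{d/(d+\alpha)}$. We remove the contraction hypothesis, lower the power of $H$, and prove optimality. Appendix A discusses further work and credits the techniques we borrow.

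## 2 PRELIMINARIES

**Notations.** We write $\|\cdot\|$ for the supremum norm, $\mathrm{sp}(f)=\sup f-\inf f$, and $\mathrm{med}$ for the median of three numbers. The mean and variance of $f$ under $p(\cdot|x,a)$ are $Pf(x,a)$ and $\mathrm{Var}f(x,a)$. Functions are bounded and measurable. Constants may depend on $d,m,\alpha$. The notation $\tilde O$ hides powers of logarithms of the remaining parameters and of $1/\delta$, where $\delta\le1/2$ is a failure probability. We put $\beta=d/\alpha$.

**Computational model.** As in [1], we ignore the finite precision of real numbers, and we access the MDP through
$$\mathcal O_r:|x,a\rangle|0\rangle\mapsto|x,a\rangle|r(x,a)\rangle,\qquad \mathcal O_p:|x,a\rangle|0\rangle\mapsto|x,a\rangle\int\sqrt{p(dy|x,a)}\,|y\rangle|\mathrm{garbage}\rangle .$$
A *query* is one use of either oracle or its inverse, possibly controlled. We count queries, not gates. A function is *known* if it can be evaluated without queries.

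**Quantum subroutines.** We use two published quantum algorithms and one classical result.

**Fact 1** (Mean estimation [11, Theorem 1.1]). *Suppose a unitary prepares a state whose measurement gives a real random variable with standard deviation $\sigma$. Then $O(n\log(1/\delta))$ uses of the unitary and its inverse estimate the mean to within $\sigma/n$ with probability $1-\delta$. The value of $\sigma$ need not be known.*

**Fact 2** (Generalized maximum finding [12, Theorem 49]). *Suppose a unitary prepares $\sum_i\sqrt{p_i}|\psi_i\rangle|z_i\rangle$, and $\sum_{z_i\ge\theta}p_i\ge p$ for a possibly unknown $\theta$. Then $O(p^{-1/2}\log(1/\delta))$ uses of the unitary and its inverse produce, with probability $1-\delta$, a state $|\psi_i\rangle|z_i\rangle$ with $z_i\ge\theta$.*

**Fact 3** (Reusing a sample [14]). *Draw $N$ independent points from a distribution. An analyst chooses $n$ functions with values in $[0,1]$, one at a time. The analyst may know the distribution, but sees the sample only through earlier answers. Answer each function with its empirical mean plus independent Laplace noise of a suitable scale. Then $N=\tilde O(\sqrt n/\eta^2)$ suffices for all answers to be within $\eta$ of the true means with probability $1-\delta$, whatever the size of the domain.*

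The following consequence of Fact 2 is proved in Appendix B.

**Lemma 1.** *Suppose that a circuit, on input $a\in[A]$, outputs a number in $[l_a,l_a']$ except with probability $(\delta/A)^C$, for a large constant $C$. Then $\tilde O(\sqrt A)$ uses of the circuit and its inverse find, with probability $1-\delta$, an index $a$ and a number $U$ with $\max_b l_b\le U\le l'_a$.*

## 3 MARKOV DECISION PROCESSES

Let $\mathcal X=[0,1]^d$ with the supremum distance. Actions are either *finite*, with $\mathcal A=[A]$, $A\ge2$ and $m=0$, or *continuous*, with $\mathcal A=[0,1]^m$, $m\ge1$ and $A=1$. The learner knows $\alpha>0$ and the bounds $H,L\ge1$ below. As in [4], the bias is defined through the optimality equation.

**Assumption 1.** *Rewards lie in $[0,1]$, and there is $h^*:\mathcal X\to[0,H]$ with $\rho^*+h^*(x)=\max_a\{r(x,a)+Ph^*(x,a)\}$ for all $x$.*

Let $\ell=\lceil\alpha\rceil-1$. For a function $g$ on $\mathcal X\times\mathcal A$, let $[g]_\alpha$ be the largest $(\alpha-\ell)$-Hölder constant of its partial derivatives of order $\ell$. Only the continuous variables are varied here.

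**Assumption 2.** *We have $[r]_\alpha\le L$, and $[Pf]_\alpha\le L\|f\|$ for every $f$.*

For finite actions and $\alpha\le1$, this is exactly Assumption 2 of [1]. For $\alpha>1$, the condition in [1] forces $r$ and $p$ to be independent of $x$, so our class is larger. Centering $f$ gives $[Pf]_\alpha\le L\,\mathrm{sp}(f)/2$.

**Definition 1.** *A policy $\pi:\mathcal X\to\mathcal A$ is $(\eta,R)$-certified if some $f:\mathcal X\to[0,R]$ satisfies*
$$r(x,\pi(x))+Pf(x,\pi(x))\ge f(x)+\rho^*-\eta\qquad\text{for all }x.$$

The function $f$ need not be known. The next lemma is proved in Appendix D.

**Lemma 2.** *From any state, $\tau$ steps of an $(\eta,R)$-certified policy have expected regret at most $\eta\tau+R$. With probability $1-\delta$, their regret is at most $\eta\tau+O\big(\sqrt{R\tau\log(2/\delta)}+R\log(2/\delta)\big)$.*

### 3.1 Discretization of the state space

For $\lambda\ge1$, divide $\mathcal X$ into $\lceil(L\lambda)^{1/\alpha}\rceil^d=O((L\lambda)^\beta)$ equal cubes. Let $\mathcal S_\lambda$ be the set of centers, and let $s_\lambda(x)$ be the center of the cube containing $x$. We call $\lambda$ the *resolution*. For $\alpha\le1$ and $s=s_\lambda(x)$,
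$$|r(x,a)-r(s,a)|\le\frac1\lambda,\qquad|Pf(x,a)-Pf(s,a)|\le\frac{\mathrm{sp}(f)}{2\lambda}.\tag{1}$$
For continuous actions we discretize $\mathcal A$ and $\mathcal X\times\mathcal A$ in the same way, with the same estimates.

## 4 VALUE ITERATION

This section gives three planners. The proofs are in Appendix C. Fix an integer $\Gamma\ge6H$ and put
$$\epsilon=H/\Gamma,\quad\gamma=1-1/\Gamma,\quad Bv=r+\gamma Pv,\quad\mathcal Lv=\max_aBv(\cdot,a),\quad\mathrm{res}(v)=\|\mathcal Lv-v\|.$$
To *plan at level $\Gamma$* means to output an $(O(\epsilon),O(H))$-certified policy with probability $1-\delta$.

### 4.1 Rate-limited value iteration

**Lemma 3.** *If $\mathrm{res}(v)\le e$ and $e\ge\epsilon$, then $\|v-\Gamma\rho^*\|\le2\Gamma e$. Hence $\mathrm{sp}(v)\le4\Gamma e$ and $r+Pv\ge Bv+\rho^*-2e$.*

Limiting the size of each update prevents estimation errors from accumulating in the residual.

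**Lemma 4.** *Let $\mathrm{res}(v_0)\le e$, $\xi=e/8$ and $n=6\Gamma$. Suppose that for $0\le i<n$,*
$$v_{i+1}=\mathrm{med}(v_i-\xi,\ g_i,\ v_i+\xi),\qquad\|g_i-\mathcal Lv_i\|\le\xi.$$
*Then $\mathrm{res}(v_n)\le2\xi$.*

Small updates also make the whole sequence of Bellman backups about as cheap as a single one.

**Lemma 5** (Tracker). *Fix $(x,a)$ and a constant $c>0$. Known functions $u_{-1},u_0,\dots,u_n$ arrive one at a time, possibly adaptively. Suppose that $\mathrm{sp}(u_{-1}),\mathrm{sp}(u_0)\le8n\xi$, and that $\|u_{i+1}-u_i\|\le\xi$ for $i\ge0$. With $\tilde O(n)$ queries in total, we can estimate each $Bu_i(x,a)$ on arrival so that, with probability $1-\delta$, all errors are at most $c\xi$.*

**Proposition 1.** *For finite actions and any $\alpha>0$, one can plan at level $\Gamma$ with $\tilde O(A\Gamma(L\Gamma)^\beta)$ queries.*

### 4.2 Implicit value iteration

Proposition 1 runs a tracker at every state-action pair of a fine grid, which leaves no room for quantum search over actions. To avoid this, we represent a value function by data from which it could be evaluated.

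Let $\alpha\le1$ and $K=(AH)^{1/(2\beta)}$. A pair of known functions, $u$ on $\mathcal X$ and $w$ on $\mathcal X\times\mathcal A$, *represents*
$$q=Bu+w,\qquad v=\max_aq(\cdot,a).$$
The pair is *$e$-good* if $\|q-Bv\|\le e$ and $\|u-v\|\le Ke$.

Thus $u$ is only a rough copy of $v$, and $w$ corrects for the difference. The correction is small and smooth, so a few sampled states suffice to estimate it. Fact 3 lets us keep the same sampled states for a whole phase.

With $\xi=e/8$ and $n=6\Gamma$, define maps on real numbers by
$$\Phi_0(g_{-1})=g_{-1},\qquad\Phi_{i+1}(g_{-1},\dots,g_i)=\mathrm{med}(\Phi_i-\xi,\ g_i,\ \Phi_i+\xi).$$
Each $\Phi_i$ is 1-Lipschitz in the maximum norm. We apply these maps to functions pointwise.

**Algorithm 1** (One phase of implicit value iteration)

*Input:* an $e$-good pair $(u_{-1},w_{-1})$. Set $\lambda=64\Gamma/K$.

1. For each $(s,a)\in\mathcal S_{4K}\times\mathcal A$, draw a list $Y_{s,a}$ of $N=\tilde O(K^2\sqrt\Gamma)$ independent states from $p(\cdot|s,a)$.
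2. Give every list entry and every point of $\mathcal S_\lambda$ its own trackers, one per action, with accuracy $\xi/4$. Write $\hat b_i(y,a)$ for the estimate of $Bu_i(y,a)$.
3. For $i=0,\dots,n$:
   - Feed $u_{i-1}$ to all trackers. For $x\in\mathcal X$ and for list entries $y$, put
   $$\tilde g_{i-1}(x)=\max_a\{\hat b_{i-1}(s_\lambda(x),a)+w_{i-1}(x,a)\},\qquad\hat g_{i-1}(y)=\max_a\{\hat b_{i-1}(y,a)+w_{i-1}(y,a)\}.$$
   - Set $u_i=\Phi_i(\tilde g_{-1},\dots,\tilde g_{i-1})$.
   - For each list entry, let $f_i(y)$ be $\Phi_i(\hat g_{-1}(y),\dots,\hat g_{i-1}(y))-u_i(y)$, clipped to $[-K\xi,K\xi]$.
   - Let $\bar f_i(s,a)$ be the noisy mean of $f_i$ over $Y_{s,a}$ given by Fact 3, with accuracy $\xi/4$. Set $w_i(x,a)=\gamma\bar f_i(s_{4K}(x),a)$.

*Output:* $(u_n,w_n)$.

**Lemma 6.** *If $e\ge\epsilon$ and $\Gamma\ge K$, the output of Algorithm 1 is $(e/2)$-good with probability $1-\delta$. The number of queries is*
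$$\tilde O\big(A\Gamma(L\Gamma/K)^\beta+A^2L^\beta K^{\beta+2}\Gamma^{3/2}\big).$$

After these phases we visit the fine grid $\mathcal S_\Gamma$ once, to choose actions by quantum search.

**Proposition 2.** *For finite actions, $\alpha\le1$ and $\Gamma\ge A^6H^4$, one can plan at level $\Gamma$ with $\tilde O\big(\sqrt{A/H}\;\Gamma(L\Gamma)^\beta\big)$ queries.*

### 4.3 Continuous actions

With continuous actions, the size of the action grid grows with $\Gamma$, so Proposition 2 does not apply in general. We instead use smoothness to reduce the number of Bellman backups to a power of $\log\Gamma$. Put $D=d+m/2$ and $k=\lceil(2L)^{1/\alpha}\rceil^{d+m}$.

**Proposition 3.** *For continuous actions and $\alpha\le1$, one can plan at level $\Gamma$ with $\Gamma(L\Gamma)^{D/\alpha}\,(k\log(\Gamma/\delta))^{O(k)}$ queries.*

## 5 QUANTUM ALGORITHM FOR ONLINE LEARNING

### 5.1 Quantum-accessible environments

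The learner follows one trajectory without resets, and regret is charged on that trajectory. It may make at most $t$ queries in total before its $t$-th action. Our algorithm also respects the phase-by-phase linear budget of [4].

This budget is no larger than the one used in [1], whose sampling routine alone calls $\mathcal O_p$ $t-1$ times at step $t$. Ref. [1] allots its estimation queries according to visit counts, whereas we choose the oracle inputs freely, as in [4]. We claim no upper bound for a model that confines queries to visited pairs.

**Algorithm 2** (Online learning)

Play any action at step 1. For $j=1,2,\dots$:

1. Among the applicable planners of Section 4, run the one that reaches the largest level $\Gamma$ within $2^{j-1}$ queries, with failure probability $\delta4^{-j}$. If none fits the budget, choose any policy.
2. Follow the resulting policy during steps $2^j,\dots,2^{j+1}-1$.

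### 5.2 Regret bounds

Recall that $D=d$ for finite actions. Define
$$\Psi(T)=(HLT)^{\frac D{D+\alpha}}(AH)^{\frac\alpha{2(D+\alpha)}},\qquad T_0=(2AHL)^{C_0},$$
where $C_0=C_0(d,m,\alpha)$ is a sufficiently large constant. The two theorems are proved in Appendices D and E.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 2 has the following guarantees for $T\ge2$.*

*(a) For finite actions, $\alpha\le1$ and $T\ge T_0$, the regret is $\tilde O(\Psi(T))$, both in expectation and with probability $1-\delta$.*

*(b) For finite actions and any $\alpha>0$, the expected regret is $\tilde O\big(HA^{\frac\alpha{d+\alpha}}(LT)^{\frac d{d+\alpha}}\big)$. With an added term $\tilde O(\sqrt{HT})$, the bound holds with probability $1-\delta$.*

*(c) For continuous actions and $\alpha\le1$, the regret is at most $H(LT)^{\frac D{D+\alpha}}(k\log(T/\delta))^{O(k)}$, both in expectation and with probability $1-\delta$.*

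**Theorem 2.** *Let $\alpha>0$, with finite or continuous actions. There is a constant $L_0$ such that the following holds for $H\ge4$, $L\ge L_0$ and $T\ge T_0$. Every learner that makes at most $T$ queries, at any times it chooses, has expected regret $\Omega(\Psi(T))$ on some MDP satisfying Assumptions 1 and 2. This holds even with known rewards and a garbage-free oracle.*

## 6 DISCUSSION AND CONCLUSION

Theorems 1(a) and 2 determine the minimax regret, up to logarithms, for finite actions and $\alpha\le1$. For smaller $T$ and $d=1$, Theorem 1(b) shows that the same algorithm is never worse than the bound of [1], up to logarithms.

In the other two regimes the exponent of $T$ is optimal, but some gaps remain. For $\alpha>1$, our bounds differ by a factor $(AH)^{\alpha/(2d+2\alpha)}$. For continuous actions, they differ in the power of $H$, and the power of the logarithm grows with $L$. We have not optimized $T_0$, and we do not address adaptation to unknown $H$, $L$ or $\alpha$.

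## A RELATED WORK

Quantum regret bounds for finite MDPs appear in [4, 7, 8]. The first version of [4] also treats compact state spaces. For discounted MDPs with $S$ states, effective horizon $\Gamma$ and accuracy $\varepsilon$, Refs. [5, 6] give $\tilde O(\min\{\Gamma^{3/2}SA,\Gamma^{5/2}S\sqrt A\}/\varepsilon)$ queries. These bounds do not give our rates, which require a cost per state that is linear in $\Gamma$. Quantum Lipschitz bandits are studied in [9], and lower bounds for quantum bandits in [10]. In those bandit models each query is itself charged regret.

Several of our tools have precedents.

- Lemma 3 is a form of the reduction from average to discounted reward [15]. Variance arguments for the optimal span dependence appear in [16].
- Estimating increments of value functions is due to [17], and truncated updates are used in [18]. The dyadic decomposition in Lemma 5 is the binary counter of [19].
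- Combining several grids goes back to [20, 21].
- Placing variance-sensitive mean estimation inside maximum finding is from [6]. We use a variance bonus where [6] uses a penalty. Lemma 1 follows the argument of [13].
- The nested bisection in Proposition 3 adapts [22].
- The lower bound combines the two-state construction of [23] with the adversary method [24].

## B QUANTUM SUBROUTINES

*Proof of Lemma 1.* Let $\delta'=(\delta/A)^C$ and defer all measurements. For each $a$, a unitary within $O(\sqrt{\delta'})$ of the identity rotates the output state onto its normalized component with value in $[l_a,l_a']$. This defines an error-free circuit within $O(\sqrt{\delta'})$ of the real one in operator norm.

On a uniform superposition of inputs, the error-free circuit outputs a value of at least $\max_bl_b$ with probability at least $1/A$. Apply Fact 2 with failure probability $\delta/2$ and measure the index. This gives the required $(a,U)$. Substituting the real circuit changes the success probability by $O(\sqrt{A\delta'}\log(1/\delta))\le\delta/2$. ∎

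## C VALUE ITERATION

Throughout, we divide the failure probability among the subroutine calls and take a union bound. This costs only logarithmic factors.

### C.1 Rate-limited value iteration

*Proof of Lemma 3.* For a constant $c$, Assumption 1 gives
$$h^*+\rho^*+\gamma c-H/\Gamma\le\mathcal L(h^*+c)\le h^*+\rho^*+\gamma c .$$
So $\mathcal L$ maps $h^*+\Gamma\rho^*$ below itself and $h^*+\Gamma\rho^*-H$ above itself. Since $\mathcal L$ is a monotone $\gamma$-contraction, its fixed point $V$ lies between these two functions. Thus $\|V-\Gamma\rho^*\|\le H\le\Gamma e$. Contraction also gives $\|v-V\|\le\Gamma e$. The last claim follows from $r+Pv=Bv+Pv/\Gamma$. ∎

*Proof of Lemma 4.* We first show that
$$\|v_{i+1}-\mathcal Lv_i\|\le\max\{\xi,\ \mathrm{res}(v_i)-\xi\}.$$
This is clear at points where $v_{i+1}=g_i$. Where $v_{i+1}=v_i+\xi<g_i$, we have $-\xi\le\mathcal Lv_i-v_{i+1}\le\mathrm{res}(v_i)-\xi$. The third case is symmetric.

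Since $\|\mathcal Lv_{i+1}-\mathcal Lv_i\|\le\gamma\xi$, it follows that $\mathrm{res}(v_{i+1})\le\max\{2\xi,\ \mathrm{res}(v_i)-\xi/\Gamma\}$. Iterate this $6\Gamma$ times, starting from $\mathrm{res}(v_0)\le8\xi$. ∎

*Proof of Lemma 5.* Read $r(x,a)$ once. By Fact 1, $\tilde O(n)$ queries estimate $Pu_{-1}(x,a)$ and $Pu_0(x,a)$ to within $c\xi/2$.

For $i\ge1$, let $2^j$ be the largest power of two dividing $i$. Estimate $P(u_i-u_{i-2^j})(x,a)$ to within $c\xi/(2+2\log_2n)$, and add the stored estimate of $Pu_{i-2^j}(x,a)$. Each resulting estimate contains at most $1+\log_2n$ increments, so its error is at most $c\xi$.

Since $\|u_i-u_{i-2^j}\|\le2^j\xi$, this increment costs $\tilde O(2^j)$ queries. Each $j$ occurs at most $n/2^j$ times, for a total of $\tilde O(n)$. Every estimate uses fresh queries, so its guarantee holds conditionally on the past. ∎

*Proof of Proposition 1.* Start from $v=0$, which has residual at most 1. Apply Lemma 4 for $e=1,\frac12,\frac14,\dots$ as long as $e\ge\epsilon$, starting each phase from the output of the previous one. We must supply the functions $g_i$.

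Within a phase, Lemma 3 gives $\mathrm{sp}(v_i)\le4\Gamma e+2n\xi\le6\Gamma e=8n\xi$. Since $\Gamma e\ge1$, we get $[Bv_i]_\alpha\le4L\Gamma e$.

In each cube at resolution $\lambda=C\Gamma$, place a regular grid of $(\ell+1)^d$ nodes, and run a tracker for every node and action. Let $\hat q_i(\cdot,a)$ be the tensor-product interpolant of the estimates of $Bv_i(\cdot,a)$ on each cube. Interpolation has norm $O(1)$ and reproduces polynomials of degree $\ell$. Comparing with the Taylor polynomial gives
$$\|\hat q_i-Bv_i\|=O(\Gamma e/\lambda+c\xi).$$
This is at most $\xi$ for large $C$ and small $c$. We may therefore take $g_i=\max_a\hat q_i(\cdot,a)$.

In the last phase $e<2\epsilon$, so $\mathrm{res}(v_n)\le\epsilon$. The policy $\pi$ that is greedy for $\hat q_n$ satisfies $Bv_n(x,\pi(x))\ge v_n(x)-4\xi\ge v_n(x)-\epsilon$. By Lemma 3 it is $(3\epsilon,4H)$-certified. There are $O(\log\Gamma)$ phases, each with $O(A(L\Gamma)^\beta)$ trackers of cost $\tilde O(\Gamma)$. ∎

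### C.2 Implicit value iteration

*Proof of Lemma 6.* For the analysis, define
$$q_i=Bu_i+w_i,\qquad g_i=\max_aq_i(\cdot,a),\qquad v_i=\Phi_i(g_{-1},\dots,g_{i-1}).$$
These functions involve the true kernel, and the algorithm never computes them. The input pair represents $v_0=g_{-1}$. Hence $\mathrm{res}(v_0)\le e$, $\mathrm{sp}(v_0)\le4\Gamma e$, and $\mathrm{sp}(u_{-1})\le4\Gamma e+2Ke\le6\Gamma e$.

*Step 1: $u_i$ is close to $v_i$.* We show by induction that, as long as the trackers on $\mathcal S_\lambda$ succeed,
$$\|u_i-v_i\|\le K\xi,\qquad\mathrm{sp}(u_i)\le6\Gamma e\qquad(0\le i\le n).\tag{2}$$
Suppose the span bound holds for all $j<i$. By construction $\|u_{j+1}-u_j\|\le\xi$ for $j\ge0$, so Lemma 5 applies. By (1), for $j<i$,
$$\|\tilde g_j-g_j\|\le\frac\xi4+\frac{1+3\Gamma e}{\lambda}\le\frac\xi4+\frac{K\xi}2\le K\xi .$$
Since $\Phi_i$ is 1-Lipschitz, $\|u_i-v_i\|\le K\xi$. Then $\mathrm{sp}(u_i)\le4\Gamma e+2n\xi+2K\xi\le6\Gamma e$, which proves (2).

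*Step 2: the lists can be reused.* Fix $(s,a)\in\mathcal S_{4K}\times\mathcal A$. Each tracker estimate starts from fresh registers and ends with a measurement. For the fixed oracles, the law of its outcome depends only on classical inputs. We can therefore generate all outcomes at a list entry $y$ from a private random seed $\omega$, drawn in advance.

The pairs $(y,\omega)$ in $Y_{s,a}$ are independent and identically distributed. The value $f_i$ is a function of $(y,\omega)$, and this function is determined by $u_{-1},\dots,u_i$ and $w_{-1},\dots,w_{i-1}$. These in turn depend on the list and its seeds only through the earlier answers $\bar f_j(s,a)$.

So the rest of the algorithm is an analyst in the sense of Fact 3. It asks $n+1$ questions, at accuracy $1/(8K)$ after rescaling to $[0,1]$. With our choice of $N$, with high probability,
$$|\bar f_i(s,a)-\mathbb E_{y,\omega}f_i|\le\xi/4\qquad\text{for all }i,s,a.$$
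Here the functions $u_j,w_j$ are held fixed, and the expectation is over a fresh state $y\sim p(\cdot|s,a)$ and a fresh seed.

*Step 3: $w_i$ is an accurate correction.* Fix a history satisfying (2). We choose the tracker failure probabilities so that, at a fresh $(y,\omega)$, all trackers succeed except with probability $1/(8K)$.

When they succeed, $|\hat g_j(y)-g_j(y)|\le\xi/4$ for all $j<i$, so $|f_i-(v_i-u_i)(y)|\le\xi/4$. By (2), clipping does not increase this error. When they fail, the error is at most $2K\xi$. Thus
$$|\mathbb E_{y,\omega}f_i-P(v_i-u_i)(s,a)|\le\xi/2 .$$
By (1) and (2), moving from $s=s_{4K}(x)$ to $x$ changes $P(v_i-u_i)$ by at most $\xi/4$. Together with Step 2, this gives
$$\|q_i-Bv_i\|=\|w_i-\gamma P(v_i-u_i)\|\le\xi\qquad(0\le i\le n).$$

*Step 4: the output.* We now have $\|g_i-\mathcal Lv_i\|\le\xi$, so Lemma 4 gives $\mathrm{res}(v_n)\le2\xi$. Hence $\|g_n-v_n\|\le3\xi$. The output represents $q_n$ and $g_n$, and
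$$\|q_n-Bg_n\|\le4\xi=e/2,\qquad\|u_n-g_n\|\le(K+3)\xi\le Ke/2 .$$
Finally, $|\mathcal S_\lambda|+A|\mathcal S_{4K}|N$ states are tracked, at a cost of $\tilde O(A\Gamma)$ each. ∎

*Proof of Proposition 2.* Since $\beta\ge1$, we have $K\le\sqrt{AH}$. The hypothesis on $\Gamma$ then gives $K\epsilon\le1$ and $\epsilon\le1/64$.

The pair $(0,0)$ is 1-good, so $O(\log\Gamma)$ phases of Algorithm 1 produce an $\epsilon$-good pair $(u,w)$. As $K^\beta=\sqrt{AH}$, the first term in Lemma 6 equals the claimed cost. The second is at most $A^{7/2}H^{3/2}L^\beta\Gamma^{3/2}$, which is no larger because $\sqrt\Gamma\ge A^3H^2$.

Let the pair represent $q$ and $v$. By Lemma 3, $g=v-\Gamma\rho^*+2H$ takes values in $[0,4H]$. Also $\|u-v\|\le1$, so $\mathrm{sp}(u)\le6H$.

*Choosing actions.* Fix $s\in\mathcal S_\Gamma$, and write $\sigma_a^2=\mathrm{Var}\,u(s,a)$. Let $y,y'$ be independent draws from $p(\cdot|s,a)$. The variable $(u(y)-u(y'))^2/2$ has mean $\sigma_a^2$ and is at most $18H^2$, so its standard deviation is at most $5H\sigma_a$.

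Apply Fact 1 to this variable and to $u(y)$, with parameter $n'=\lceil6\sqrt H/\epsilon\rceil$. This estimates $q(s,a)+\sigma_a^2/\Gamma$ with error at most
$$\frac{(1+5\epsilon)\sigma_a}{n'}\le\frac{\epsilon\sigma_a}{\sqrt H}\le\frac\epsilon2+\frac{\sigma_a^2}{2\Gamma}.$$
The estimate therefore lies between $q(s,a)-\epsilon/2$ and $q(s,a)+\epsilon/2+3\sigma_a^2/(2\Gamma)$. Lemma 1 finds an action $a$ with
$$q(s,a)\ge v(s)-\epsilon-\frac{3\sigma_a^2}{2\Gamma}.\tag{3}$$
Let $\pi$ play this action throughout the cube of $s$. The total cost is $\tilde O(|\mathcal S_\Gamma|\sqrt{AH}/\epsilon)$, as claimed.

*The certificate.* We have $\sigma_a^2\le2\,\mathrm{Var}\,g(s,a)+2$. By (1), moving from $s$ to another point $x$ of its cube changes $Bv$ by $O(\epsilon)$, and changes $\mathrm{Var}\,g=P(g^2)-(Pg)^2$ by $O(H\epsilon)$. It changes $v$ by $O(\epsilon)$, since $\mathrm{res}(v)\le\epsilon$. So (3), the bound $\|q-Bv\|\le\epsilon$ and Lemma 3 give, at every $(x,\pi(x))$,
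$$Pg-g\ge\rho^*-r-C\epsilon-\frac3\Gamma\mathrm{Var}\,g .$$
Put $f=g+6g^2/\Gamma$, which lies in $[0,6H]$. Using $(Pg)^2-g^2\ge2g(Pg-g)$, we get
$$Pf-f\ge\Big(1+\frac{12g}\Gamma\Big)(Pg-g)+\frac6\Gamma\mathrm{Var}\,g .$$
Since $0\le12g/\Gamma\le48\epsilon\le1$, the variance terms have a nonnegative sum. As $|\rho^*-r|\le1$, we conclude that $Pf-f\ge\rho^*-r-(48+2C)\epsilon$. ∎

### C.3 Continuous actions

*Proof of Proposition 3.* Let $\mathcal S$ and $\mathcal A'$ be the state and action grids at resolution $\Gamma$. We identify $h\in\mathbb R^{\mathcal S}$ with its piecewise constant extension, and put
$$\mathcal Th(s)=\max_{a\in\mathcal A'}\{r(s,a)+Ph(s,a)\}.$$
Let $n$ be the least positive integer with $2^n\ge10\Gamma(n+2)^k$, and set $\xi=2H2^{-n}$. Then $n=O(\log\Gamma+k\log k)$ and $2^n=O(\Gamma(n+2)^k)$.

*Step 1: auxiliary operators.* Divide $\mathcal X\times\mathcal A$ into $k$ cubes at resolution 2. Let $c(s,a)\in[k]$ be the cube containing $(s,a)$, and let $\nu_c$ be the transition law at the center of cube $c$. By (1),
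$$|Ph(s,a)-\nu_{c(s,a)}h|\le\|h\|/2\qquad\text{for every }h.\tag{4}$$
Fix $\rho\in[-1,1]$. For $0\le j\le k$ and $\theta=(\theta_{j+1},\dots,\theta_k)$, define
$$F_{j,\theta}h(s)=\max_{a\in\mathcal A'}\big\{r(s,a)-\rho+Ph(s,a)+\mathbb 1_{c>j}\,(\theta_c-\nu_ch)\big\},\qquad c=c(s,a).$$
Thus $F_k=\mathcal T-\rho$, and (4) shows that $F_{0,\theta}$ is a $\frac12$-contraction.

For $h\in[0,2H]^{\mathcal S}$, Fact 1 and Lemma 1 evaluate all $\nu_ch$ and the vector $F_{j,\theta}h$ to within $\xi$. We call this one *evaluation*. It costs $\tilde O((|\mathcal S|\sqrt{|\mathcal A'|}+k)2^n)$ queries.

A *box* is a nonempty product of closed intervals in $[0,2H]^{\mathcal S}$. We write $\Pi_{\mathcal B}$ for coordinatewise projection onto a box $\mathcal B$.

*Step 2: nested bisection.* We claim that for every $j$, $\theta$ and box $\mathcal B$, at most $(n+3)^{j+1}$ evaluations find $h\in\mathcal B$ with
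$$\|\Pi_{\mathcal B}F_{j,\theta}h-h\|\le\xi_j:=5(n+2)^j\xi.$$

For $j=0$, perform $n$ approximate iterations of $\Pi_{\mathcal B}F_{0,\theta}$. The result is within $3\xi$ of the fixed point, so its residual is at most $5\xi$.

For $j\ge1$, put $G_z=\Pi_{\mathcal B}F_{j-1,(z,\theta)}$. Terms with $c\ne j$ are 1-Lipschitz in $h$ and do not involve $z$. By (4), terms with $c=j$ change by at most $\frac12\|h-h'\|+|z-z'|$. Hence
$$\|G_zh-G_{z'}h'\|\le\max\{\|h-h'\|,\ 2|z-z'|\}.\tag{5}$$
After $i$ bisections, we maintain numbers $z^-<z^+$ at distance $\Delta=2H2^{-i}$ and points $h^\pm\in\mathcal B$ such that
$$\|h^+-h^-\|\le2\Delta,\quad\nu_jh^-\ge z^--\xi,\quad\nu_jh^+\le z^++\xi,\quad\|G_{z^\pm}h^\pm-h^\pm\|\le(i+1)\xi_{j-1}.$$
Two recursive calls, with $z^-=0$ and $z^+=2H$, establish this for $i=0$.

To bisect, let $z=(z^-+z^+)/2$ and
$$\mathcal B'=\{h\in\mathcal B:\|h-h^-\|\le\Delta,\ \|h-h^+\|\le\Delta\}.$$
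This is a box, since it contains $(h^-+h^+)/2$. Because $\Pi_{\mathcal B'}\Pi_{\mathcal B}=\Pi_{\mathcal B'}$, a recursive call gives $h\in\mathcal B'$ with $\|\Pi_{\mathcal B'}G_zh-h\|\le\xi_{j-1}$.

By (5), the point $G_zh\in\mathcal B$ is within $\Delta+(i+1)\xi_{j-1}$ of both $h^-$ and $h^+$. On the line, the distance to a nonempty intersection of intervals is the largest of the distances to those intervals. So $G_zh$ is within $(i+1)\xi_{j-1}$ of $\mathcal B'$, and $\|G_zh-h\|\le(i+2)\xi_{j-1}$.

Now estimate $\nu_jh$ to within $\xi$. If the estimate is at least $z$, replace $(z^-,h^-)$ by $(z,h)$. Otherwise replace $(z^+,h^+)$. All four invariants are preserved.

After $n$ bisections, $\Delta=\xi$, and the invariants give $-\xi\le\nu_jh^--z^-\le4\xi$. Therefore
$$\|\Pi_{\mathcal B}F_{j,\theta}h^--h^-\|\le(n+1)\xi_{j-1}+4\xi\le\xi_j .$$
We used $n+2$ recursive calls and $n$ further evaluations, which proves the claim.

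*Step 3: finding the gain.* Take $j=k$ and $\mathcal B=[0,2H]^{\mathcal S}$. Since $\xi_k\le\epsilon$, we obtain $h$ with $\|\Pi_{\mathcal B}(\mathcal Th-\rho)-h\|\le\epsilon$. *Accept* $\rho$ if $\min h>\epsilon$. In that case no coordinate is clipped at 0, so $\mathcal Th\ge h+\rho-\epsilon$.

We show that every $\rho<\rho^*-5\epsilon$ is accepted. By (1) and Assumption 1, rounding the action costs at most $2\epsilon$, and so does rounding the argument of $h^*$. The restriction of $h^*$ to $\mathcal S$ thus satisfies $\mathcal Th^*\ge h^*+\rho^*-4\epsilon$.

At a state $s$ minimizing $h-h^*$, monotonicity gives $\mathcal Th(s)-\rho>h(s)+\epsilon$. That coordinate must be clipped at $2H$, so $h(s)\ge2H-\epsilon$. By the choice of $s$, we get $h\ge H-\epsilon>\epsilon$ everywhere.

In particular $\rho=-1$ is accepted. Binary search on $[-1,1]$ then finds an accepted $\rho\ge\rho^*-6\epsilon$ in $O(\log\Gamma)$ trials. For the corresponding $h$, use Lemma 1 to choose a $2\epsilon$-greedy action at each $s\in\mathcal S$, and play it throughout the cube of $s$. By (1), this policy is $(O(\epsilon),2H)$-certified, with $f=h$.

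Since $|\mathcal S|\sqrt{|\mathcal A'|}=O((L\Gamma)^{D/\alpha})$, the query bound follows. ∎

## D PROOF OF THEOREM 1

### D.1 Regret of a certified policy

*Proof of Lemma 2.* Put $z(x)=\rho^*-\eta-r(x,\pi(x))$. Along $\pi$ we have $z\le Pf-f$, and the bound in expectation follows by telescoping.

For the tail bound we may assume $\eta\le1$, so that $|z|\le2$. For $0<\zeta\le1/(2R)$, let $\phi=1-\zeta f\in[\frac12,1]$. Then
$$P\phi\le\phi-\zeta z\le\phi\exp(-\zeta z/\phi),\qquad|1-1/\phi|\le2\zeta R .$$
Hence $\exp(\zeta z)P\phi\le\phi\exp(4\zeta^2R)$. Iterating over $\tau$ steps gives
$$\mathbb E\exp\Big(\zeta\sum_tz(x^{(t)})\Big)\le2\exp(4\zeta^2R\tau).$$
By Markov's inequality, $\sum_tz(x^{(t)})\le4\zeta R\tau+\log(2/\delta)/\zeta$ with probability $1-\delta$. Optimizing $\zeta$ completes the proof. ∎

### D.2 Total regret

Before step $2^j$, Algorithm 2 has made at most $2^j-1$ queries, so it respects the budget. All planning calls succeed except with probability $\delta/3$. Failed calls add at most $\sum_j2^j\delta4^{-j}\le1$ to the expected regret.

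Up to its logarithmic factor, each planner costs $W\Gamma(L\Gamma)^{D/\alpha}$ queries. Here $W=\sqrt{A/H}$ in part (a), $W=A$ in part (b), and $W=1$ in part (c). Consider an epoch of length $\tau=2^j$. If the planner fits the budget, then solving for $\Gamma$ shows that, up to the same factor,
$$\tau\epsilon=\frac{\tau H}\Gamma=O\Big(HW^{\frac\alpha{D+\alpha}}(L\tau)^{\frac D{D+\alpha}}\Big).\tag{6}$$

Suppose instead that the planner does not fit. In parts (b) and (c), the level $\lceil6H\rceil$ is then too expensive. Up to the logarithmic factor, this means $\tau=O(WH(LH)^{D/\alpha})$, so the trivial regret bound $\tau$ is within the right side of (6). In part (a), such epochs have total length $\tilde O(\mathrm{poly}(A,H,L))$, which is $\tilde O(\Psi(T))$ for $T\ge T_0$.

Apply Lemma 2 to each of the other epochs, stopping the last one at $T$. The terms (6) form a geometric sum and give the leading terms of the theorem. The remaining terms total $O(H\log T)$ in expectation. Using failure probability $\delta4^{-j}$ in epoch $j$, they total $\tilde O(\sqrt{HT}+H)$ except with probability $\delta/3$. In parts (a) and (c) we have $D\ge\alpha$, so the leading term absorbs them. ∎

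## E PROOF OF THEOREM 2

### E.1 The instances

Let $M$ be a positive integer, chosen below, and let $b=1/(2M)$. Divide $[0,\frac12]^d$ into $S=M^d$ cubes of side $b$, with centers $s_1,\dots,s_S$. Divide $\mathcal A$ into $J=Ab^{-m}\ge2$ cells. These are single actions in the finite case and cubes of side $b$ in the continuous case.

Let $\psi_{j,i}$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$. It is supported inside the product of state cube $j$ and action cell $i$, and equals 1 at the center. Fix a smooth $\chi:[0,1]\to[0,1]$ that vanishes on $[0,\frac12]$ and has $\chi(1)=1$. Put $\mu=1/H$, $\eta=c_1Lb^\alpha$ and $y=(1,\dots,1)$.

For $z\in[J]^S$, define
$$r(x,a)=\chi(x_1),\qquad q_z(x,a)=\mu+(1-2\mu)\chi(x_1)+\eta\sum_j\psi_{j,z_j}(x,a).$$
The next state is $y$ with probability $q_z(x,a)$, and is otherwise uniform on $\{s_1,\dots,s_S\}$. The initial state is $y$.

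Set $\kappa=\eta\sqrt H$, and let $M$ be the least positive integer such that
$$128\,\kappa T\le S\sqrt J.\tag{7}$$
For $T\ge T_0$ we have $M^{D+\alpha}=\Theta(LT\sqrt{H/A})$, and so $H\eta T=\Theta(\Psi(T))$. Minimality also gives $S=O(\kappa T)$. Taking $C_0$ large ensures that $\eta\le\mu$, and that $S/T$, $H/T$ and $1/(\eta T)$ are below any prescribed constant.

*The assumptions hold.* The bumps have disjoint supports, so $[q_z]_\alpha\le[\chi]_\alpha+O(\eta b^{-\alpha})$. Also $[Pf]_\alpha\le2\|f\|[q_z]_\alpha$. Assumption 2 follows for small $c_1$ and large $L_0$.

Let $\Delta=1/(2\mu+\eta)\in[H/3,H/2]$, and put
$$h^*(x)=\chi(x_1)+\Delta\max_aq_z(x,a),\qquad\rho^*=\Delta(\mu+\eta).$$
Then $h^*(s_j)=\rho^*$ and $h^*(y)=\rho^*+\Delta$. It follows that $r+Ph^*=\chi(x_1)+\rho^*+\Delta q_z$, which gives the optimality equation. Moreover $0\le h^*\le1+H/2\le H$, so Assumption 1 holds.

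Call a step a *mistake* if the state is some $s_j$ and the action lies outside cell $z_j$. Such an action falls short of the maximum in the optimality equation by $\Delta\eta$. Telescoping gives
$$\mathbb E\,\mathrm{Reg}(T)\ge\frac{H\eta}3\,\mathbb E[\#\text{mistakes}]-H.\tag{8}$$

*The oracle.* Controlled on $(x,a)$, rotate $|0\rangle$ towards $|1\rangle$ by the angle $\arcsin\sqrt{q_z(x,a)}$. Then apply a fixed unitary that sends $|0\rangle$ to $S^{-1/2}\sum_j|s_j\rangle$ and $|1\rangle$ to $|y\rangle$. On the bumps, $q_z\in[\mu,\frac12]$, where the derivative of $\arcsin\sqrt q$ is at most $\sqrt H$. A bump therefore changes the angle by at most $\kappa$.

### E.2 Many optimal actions remain unknown

A real transition can be simulated by one query and a measurement, and $r$ does not depend on $z$. The whole interaction is thus a quantum algorithm with at most $2T$ queries to $\mathcal O_p$. Defer its measurements, and let $\phi_z$ denote its state at a given stage.

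Draw $z$ uniformly, and obtain $z^j$ by independently resampling coordinate $j$. Let $\Pi_{j,i}$ project onto query inputs in state cube $j$ and action cell $i$. The oracles for $z$ and $z^j$ differ only on two such blocks, and by at most $\kappa$ in norm. So one query, whether inverted, controlled or neither, changes $\langle\phi_z|\phi_{z^j}\rangle$ by at most
$$\kappa\sum_{i\in\{z_j,\,z^j_j\}}\|\Pi_{j,i}\phi_z\|_2\,\|\Pi_{j,i}\phi_{z^j}\|_2 .$$
Sum over $j$ and take expectations. By symmetry and the Cauchy–Schwarz inequality, the result is at most
$$2\kappa\Big(\mathbb E\sum_j\|\Pi_{j,z_j}\phi_z\|_2^2\Big)^{1/2}\Big(\sum_j\mathbb E\|\Pi_{j,z_j}\phi_{z^j}\|_2^2\Big)^{1/2}\le\frac{2\kappa}{\sqrt J}.$$
Indeed, the first sum is at most 1. In the second, $z_j$ is uniform and independent of $z^j$, and $z^j$ has the law of $z$. That sum therefore equals $J^{-1}\,\mathbb E\sum_{j,i}\|\Pi_{j,i}\phi_z\|_2^2\le1/J$.

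All inner products start at 1. By (7), the final states satisfy
$$\frac1S\sum_j\mathbb E\|\phi_z-\phi_{z^j}\|_2^2\le\frac{8\kappa T}{S\sqrt J}\le\frac1{16}.$$

Let $\hat z_j$ be the action cell played most often at $s_j$, with ties broken by a fixed rule. When the learner runs on $z^j$, we have $\hat z_j=z_j$ with probability exactly $1/J$. The probability of any measurement event differs between two states by at most their Euclidean distance. Hence, when the learner runs on $z$,
$$\frac1S\sum_j\Pr[\hat z_j\ne z_j]\ge1-\frac1J-\frac14\ge\frac14.\tag{9}$$

### E.3 Total regret

It remains to show that each center is visited often, whatever the learner does. Let $I_t=\mathbb 1_{x^{(t)}=y}$ and $N=\sum_{t\le T}(1-I_t)$. Given the past and the current action, $I_{t+1}-I_t$ has mean at most $3\mu(1-I_t)-\mu$ and variance at most $2\mu$. Summing over $t\le T$ gives
$$-1\le3\mu N-\mu T+Z,$$
where $Z$ is a sum of martingale differences with $\mathbb EZ^2\le2\mu T$. By Chebyshev's inequality, $N\ge T/4$ except with probability $O(H/T)$.

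The successive centers visited can be drawn in advance, independently and uniformly. By Chebyshev's inequality again, a given $s_j$ occurs at least $T/(8S)$ times among the first $\lceil T/4\rceil$ of them, except with probability $O(S/T)$. So $s_j$ is visited at least $T/(8S)$ times with probability at least $7/8$.

Combine this with (9). On average over $j$, with probability at least $1/8$, the center $s_j$ is visited at least $T/(8S)$ times and $\hat z_j\ne z_j$. In that case at least half of the visits to $s_j$ are mistakes. The expected number of mistakes is therefore at least $T/128$. By (8),
$$\mathbb E\,\mathrm{Reg}(T)\ge\frac{H\eta T}{384}-H=\Omega(\Psi(T)).$$
This holds on average over $z$, and hence for some $z$. ∎
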